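\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\essinf}{\operatorname*{ess\,inf}}
\newcommand{\supnorm}[1]{\left\lVert #1 \right\rVert_\infty}
\newcommand{\Zn}[1]{Z_{n}^{#1}}
\newcommand{\Top}{\mathcal{T}^{n}_{\tau}}
\newcommand{\Qfix}{Q^{n}_{\tau}}

\title{An Exchange Proof of Contraction for\\ Upper-Expectile Multi-Step Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expectile $n$-step Q-learning (ENQ) fits a critic to logged multi-step targets with an asymmetric squared loss. Its main guarantee, due to Ghanem and Ghogho, is that the population update is a $\gamma^n$-contraction for every expectile level $\tau\in(0,1]$, whatever the dynamics and behavior policy. We prove this directly from the minimization that defines the update. If two updates were too far apart, moving each toward the other by the excess would contradict their optimality. The argument is one chain of inequalities. It uses no derivative, root equation, dual representation, or monotonicity lemma for expectiles, and it includes $\tau=1$. The same chain orders the fixed points and bounds their error. We also recover the remaining ENQ guarantees, with smaller constants under stochastic dynamics.
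\end{abstract}

\section{Introduction}

An off-policy critic trained on $n$-step returns learns about distant rewards quickly, but it also charges the first action of a segment for the mistakes of the logged actions after it. \citet{ghanem2026} counter this effect with Expectile $n$-step Q-learning (ENQ), which penalizes a prediction more for falling below its target than for exceeding it. Their analysis rests on their Theorem~1: the resulting operator contracts the sup norm by $\gamma^n$, and so has a unique fixed point.

Their proof of that theorem is short because the work is done in a preliminary lemma. The lemma differentiates the expected loss, shows that the derivative is strictly monotone, and identifies the expectile with its unique root. Comparing roots gives monotonicity and translation equivariance, and these two properties give a Lipschitz bound. The root is not unique at $\tau=1$, so that level is checked separately.

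This leaves a natural question: \emph{does contraction already follow from the fact that the update minimizes a convex loss?} It does, by an \textbf{exchange argument} of the kind used in monotone comparative statics \citep{topkis1978}. The contributions are as follows.
\begin{itemize}
\item \textbf{Contraction from the definition.} We prove the contraction theorem at full strength. The whole passage from derivative to Lipschitz bound is replaced by the single chain \eqref{eq:exchange}, which treats all $\tau\in(0,1]$ alike.
\item \textbf{Fixed points without induction.} The proof gives a one-sided inequality. Evaluating it at fixed points orders them, so sequences of iterates need not be compared.
\item \textbf{Shorter bias analysis.} One stationarity equation gives both sides of the stochastic bias bound, with the best possible coefficient. A direct bound on the target replaces the covariance estimates and reduces the noise constant by a factor of $4/(1-\gamma)$.
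\end{itemize}

\section{Related Work}

\textbf{Expectile Bellman operators.} The statements proved here are those of \citet{ghanem2026}, apart from the refinements we indicate, and we keep their numbering. \citet{panahi2026} prove contraction of an $n$-step expectile operator for policy evaluation. Both proofs start by comparing two targets on the same trajectory, and so does ours. \citet{clavier2024} treat one-step lower expectiles and connect them to robust control through a dual representation. \citet{ma2022} analyze a gradient-step operator whose contraction modulus depends on $\tau$.

\textbf{Risk-sensitive dynamic programming.} The standard route to contraction checks monotonicity and the effect of adding a constant \citep{blackwell1965}. It applies to general risk maps \citep{shen2013}, including shortfall valuations with a strictly increasing utility \citep{shen2014}. Expectiles with $\tau<1$ enter that class through their first-order condition \citep{newey1987,bellini2014}. This route is brief if those properties of expectiles are quoted. Our proof neither quotes them nor needs them as intermediate steps.

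\textbf{Comparison of minimizers.} Comparing two optimization problems by testing each at the other's solution is a classical device \citep{topkis1978}. \citet{bellini2012} applied monotone comparative statics to order expectiles and other generalized quantiles, and this is the closest precedent for our method. The device is therefore not new. We apply it to the two Bellman regressions, shifted by the desired contraction bound, where it yields the theorem in one step.

\textbf{Moment bounds.} Worst-case expectiles under moment constraints are studied in risk theory; see \citet{hu2024}. We claim no novelty for the scalar mean--variance inequality behind Theorem~\ref{thm:stoch}(a), but we prove it in full.

\section{Preliminaries}

Consider a Markov decision process $(\mathcal S,\mathcal A,P,R,\gamma)$ with $\gamma\in[0,1)$ and $|R|\le R_{\max}$, and put $Q_{\max}\triangleq R_{\max}/(1-\gamma)$. Action-value functions are bounded, and $V_Q(s)\triangleq\sup_aQ(s,a)$. An unlabelled $\sup$ or $\inf$ ranges over $\mathcal S\times\mathcal A$. The optimal function $Q^*$ satisfies $\supnorm{Q^*}\le Q_{\max}$ and
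\begin{equation}
\label{eq:bellman}
Q^*(s,a)=R(s,a)+\gamma\,\E_{s'\sim P(\cdot\mid s,a)}[V_{Q^*}(s')].
\end{equation}
Fix a behavior policy $\pi_\beta$. Under the law $\Prob_{s,a}$, a trajectory starts at $(s_0,a_0)=(s,a)$, moves according to $P$, and draws all later actions from $\pi_\beta$. Write $r_k\triangleq R(s_k,a_k)$ and $G_{i:j}\triangleq\sum_{k=i}^{j-1}\gamma^{k-i}r_k$. A pair is \emph{in-support} if it lies in the support of the occupancy measure of $\pi_\beta$. Like \citet{ghanem2026}, we leave measurability implicit in the analysis; Appendix~\ref{app:scope} supplies it for Borel models.

\begin{definition}[Expectile]
\label{def:expectile}
For $\tau\in(0,1]$, let $\ell_\tau$ be the convex function equal to $\tau u^2$ for $u\ge0$ and to $(1-\tau)u^2$ for $u<0$. For a bounded random variable $X$, let $e_\tau[X]$ be the smallest minimizer of $F(m)\triangleq\E[\ell_\tau(X-m)]$.
\end{definition}

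If $x_-\le X\le x_+$ almost surely, the continuous function $F$ is strictly decreasing on $(-\infty,x_-]$ and nondecreasing on $[x_+,\infty)$. Hence the smallest minimizer exists and
\begin{equation}
\label{eq:range}
x_-\le e_\tau[X]\le x_+.
\end{equation}
This is the quantity used by \citet{ghanem2026}. For $\tau<1$, $F$ is strictly convex and its only minimizer is the usual expectile \citep{newey1987}; in particular $e_{1/2}[X]=\E[X]$. For $\tau=1$, $F(m)$ vanishes exactly when $X\le m$ almost surely, so $e_1[X]=\esssup X$.

\section{The Expectile $n$-step Operator}

\paragraph{Target.} The random target at $(s,a)$ is
\begin{equation}
\label{eq:Z}
\Zn{Q}(s,a)\triangleq G_{0:n}+\gamma^nV_Q(s_n),
\qquad\text{so}\qquad
|\Zn{Q}|\le(1-\gamma^n)Q_{\max}+\gamma^n\supnorm{Q}.
\end{equation}
All statistics of trajectory quantities are computed under $\Prob_{s,a}$.

\paragraph{Update.} The population ENQ update fits this target with the loss $\ell_\tau$:
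\[
(\Top Q)(s,a)\triangleq e_\tau[\Zn{Q}(s,a)].
\]
By \eqref{eq:range} and \eqref{eq:Z}, $\Top$ maps bounded functions to bounded functions and preserves the ball $\supnorm{Q}\le Q_{\max}$.

\section{Theoretical Analysis}

We begin with the main theorem, stated together with its one-sided form.

\begin{theorem}[Contraction]
\label{thm:contraction}
Let $\tau\in(0,1]$ and $n\ge1$, with any dynamics and any behavior policy. For all bounded $Q_1,Q_2$,
\begin{equation}
\label{eq:onesided}
\sup\,(\Top Q_1-\Top Q_2)\le\gamma^n\sup\,(Q_1-Q_2).
\end{equation}
Consequently $\supnorm{\Top Q_1-\Top Q_2}\le\gamma^n\supnorm{Q_1-Q_2}$. There is exactly one bounded fixed point $\Qfix$, and $\supnorm{(\Top)^jQ-\Qfix}\le\gamma^{nj}\supnorm{Q-\Qfix}$ for every bounded $Q$ and $j\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:contraction}. If \eqref{eq:onesided} fails at some pair by an amount $d>0$, we lower the first prediction by $d$ and raise the second by $d$. On every trajectory, the two residuals keep their sum and end up no farther apart, so their total convex loss cannot increase. But both predictions were minimizers, and the first was the smallest minimizer, so the expected total must increase.

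\begin{remark}[Other losses]
The proof applies unchanged to any convex loss $\ell:\mathbb R\to\mathbb R$ that is nonincreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Examples are the quantile loss and asymmetric Huber losses. Neither smoothness nor uniqueness of the minimizer is required.
\end{remark}

The remaining results compare ENQ with $Q^*$. Define the target error and the accumulated suboptimality of the logged actions by
\[
W_n\triangleq\Zn{Q^*}(s,a)-Q^*(s,a),
\qquad
\Gamma_n\triangleq\sum_{k=1}^{n-1}\gamma^k\big(V_{Q^*}(s_k)-Q^*(s_k,a_k)\big)\ge0.
\]
Let $\mu_n\triangleq\E[\Gamma_n]$, $\sigma_n^2\triangleq\operatorname{Var}(W_n)$, and $B_\tau\triangleq\Top Q^*-Q^*$, all functions of $(s,a)$. Shifting the variable $m$ in Definition~\ref{def:expectile} gives $B_\tau=e_\tau[W_n]$.

\begin{assumption}[Deterministic dynamics]
\label{ass:det}
Each $P(\cdot\mid s,a)$ is a point mass.
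\end{assumption}

\begin{assumption}[Optimal coverage]
\label{ass:coverage}
At every in-support pair, $\essinf\Gamma_n=0$.
\end{assumption}

\begin{theorem}[Bias under deterministic dynamics]
\label{thm:bias}
Suppose Assumption~\ref{ass:det} holds.
\textbf{(a)}~$B_{1/2}=-\mu_n\le0$, and $\mu_n$ is nondecreasing in $n$.
\textbf{(b)}~$Q^n_{\tau_1}\le Q^n_{\tau_2}$ whenever $0<\tau_1\le\tau_2\le1$; this part holds for any dynamics.
\textbf{(c)}~If Assumption~\ref{ass:coverage} also holds, then $B_1=0$ at every in-support pair.
\textbf{(d)}~$\Top Q^*\le Q^*$ and $\Qfix\le Q^*$ for all $\tau\in(0,1]$.
\end{theorem}

At the endpoint $\tau=1$, the fixed point dominates its own logged targets at every multiple of the horizon. Determinism is not needed for this.

\begin{corollary}[Lower bounds along trajectories]
\label{cor:implicit}
For any dynamics, any $(s,a)$, and any $j\ge1$, it holds $\Prob_{s,a}$-almost surely that
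\[
Q_1^n(s,a)\ge G_{0:jn}+\gamma^{jn}\sup_{a'}Q_1^n(s_{jn},a').
\]
\end{corollary}

With random transitions, an upper expectile also rewards luck. The size of this effect is governed by
\[
c_\tau\triangleq\frac{2\tau-1}{2\sqrt{\tau(1-\tau)}}.
\]

\begin{theorem}[Bias under stochastic dynamics]
\label{thm:stoch}
Let $\tau\in[\frac12,1)$, with any dynamics.
\textbf{(a)}~At every pair, $-\mu_n\le B_\tau\le-\mu_n+c_\tau\sigma_n$.
\textbf{(b)}~At a pair with $\mu_n=\sigma_n=0$, we have $B_\tau=0$. At any other pair, $B_\tau\le0$ provided that
\[
\tau\le\frac12+\frac{\mu_n}{2\sqrt{\mu_n^2+\sigma_n^2}}.
\]
\textbf{(c)}~At every pair,
\[
-\frac{\sup\mu_n}{1-\gamma^n}\le\Qfix-Q^*\le\frac{c_\tau Q_{\max}}{1-\gamma^n}.
\]
\end{theorem}

\begin{remark}[Comparison with the original constants]
Theorem~\ref{thm:stoch} implies each part of Theorem~3 of \citet{ghanem2026}. In (a), their coefficient is $\kappa_\tau=\frac{2\tau-1}{2(1-\tau)}=c_\tau\sqrt{\tau/(1-\tau)}\ge c_\tau$. At their default level $\tau=0.8$, it is $1.5$, while $c_\tau=0.75$. In (b), their threshold is $\frac12+\frac{\mu_n}{2(\mu_n+\sigma_n)}$, which is at most ours. In (c), their bound is
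\[
\supnorm{\Qfix-Q^*}\le\frac{\sup\mu_n+\kappa_\tau\sqrt{V^\infty}}{1-\gamma^n},
\qquad
\sqrt{V^\infty}=\frac{R_{\max}+(3+\gamma)Q_{\max}}{1-\gamma}=\frac{4Q_{\max}}{1-\gamma}.
\]
The coefficient $c_\tau$ in (a) cannot be lowered (Appendix~\ref{app:bias}). We do not claim that (c) is tight.
\end{remark}

\section{Conclusion}

The ENQ operator contracts because it minimizes a convex function of the residual. One exchange of predictions proves this for every expectile level, including the endpoint, and the resulting one-sided inequality also controls the fixed points. A derivative is used only for the stochastic bias bound. As in the original analysis, these results concern the exact operator with a greedy bootstrap, and they do not cover sampling error or function approximation.

\begin{thebibliography}{99}

\bibitem[Bellini(2012)]{bellini2012}
F.~Bellini. Isotonicity properties of generalized quantiles. \emph{Statistics \& Probability Letters}, 82, 2012.

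\bibitem[Bellini et~al.(2014)]{bellini2014}
F.~Bellini, B.~Klar, A.~M\"uller, and E.~Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance: Mathematics and Economics}, 54:41--48, 2014.

\bibitem[Bertsekas and Shreve(1978)]{bertsekas1978}
D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.

\bibitem[Blackwell(1965)]{blackwell1965}
D.~Blackwell. Discounted dynamic programming. \emph{Annals of Mathematical Statistics}, 36:226--235, 1965.

\bibitem[Clavier et~al.(2024)]{clavier2024}
P.~Clavier, E.~Rachelson, E.~Le~Pennec, and M.~Geist. Bootstrapping expectiles in reinforcement learning. arXiv:2406.04081, 2024.

\bibitem[Ghanem and Ghogho(2026)]{ghanem2026}
A.~Ghanem and M.~Ghogho. Upper-expectile multi-step Q-learning for off-policy reinforcement learning. arXiv:2608.02034, 2026.

\bibitem[Hu et~al.(2024)]{hu2024}
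Y.~Hu, Y.~Chen, and T.~Mao. An extreme worst-case risk measure by expectile. \emph{Advances in Applied Probability}, 2024. doi:10.1017/apr.2024.10.

\bibitem[Ma et~al.(2022)]{ma2022}
X.~Ma, Y.~Yang, H.~Hu, Q.~Liu, J.~Yang, C.~Zhang, Q.~Zhao, and B.~Liang. Offline reinforcement learning with value-based episodic memory. In \emph{ICLR}, 2022. arXiv:2110.09796.

\bibitem[Newey and Powell(1987)]{newey1987}
W.~K. Newey and J.~L. Powell. Asymmetric least squares estimation and testing. \emph{Econometrica}, 55:819--847, 1987.

\bibitem[Panahi et~al.(2026)]{panahi2026}
P.~M. Panahi, A.~Ashrafi, H.~Du, A.~Patterson, M.~White, and A.~White. Endpoint Replay: Compressing the recency buffer in deep reinforcement learning. arXiv:2607.25123, 2026.

\bibitem[Shen et~al.(2013)]{shen2013}
Y.~Shen, W.~Stannat, and K.~Obermayer. Risk-sensitive Markov control processes. \emph{SIAM Journal on Control and Optimization}, 51, 2013. arXiv:1110.6317.

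\bibitem[Shen et~al.(2014)]{shen2014}
Y.~Shen, M.~J. Tobia, T.~Sommer, and K.~Obermayer. Risk-sensitive reinforcement learning. \emph{Neural Computation}, 26, 2014. arXiv:1311.2097.

\bibitem[Topkis(1978)]{topkis1978}
D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26:305--321, 1978.

\end{thebibliography}

\appendix
\section*{Technical Appendix}

\section{Proof of Theorem~\ref{thm:contraction}}
\label{app:contraction}

Fix $(s,a)$. For $i=1,2$, let $Z_i=\Zn{Q_i}(s,a)$, and let $m_i=(\Top Q_i)(s,a)$, the smallest minimizer of $F_i(m)=\E[\ell_\tau(Z_i-m)]$. Put $c=\gamma^n\sup(Q_1-Q_2)$, so that $Z_1\le Z_2+c$ on every trajectory.

Suppose that $d=m_1-m_2-c$ is positive. We have $Z_1-m_1\le Z_2-m_2-d$, and the increment $D(u)=\ell_\tau(u+d)-\ell_\tau(u)$ is nondecreasing in $u$ by convexity. Therefore
\begin{equation}
\label{eq:exchange}
\begin{aligned}
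0<F_1(m_1-d)-F_1(m_1)&=\E[D(Z_1-m_1)]\\
&\le\E[D(Z_2-m_2-d)]=F_2(m_2)-F_2(m_2+d)\le0,
\end{aligned}
\end{equation}
where the outer inequalities hold by the choice of $m_1$ and $m_2$. This contradiction proves \eqref{eq:onesided}. Swapping $Q_1$ and $Q_2$ gives the sup-norm bound, and Banach's fixed-point theorem gives the remaining claims. \hfill$\square$

\section{The telescoping identity}
\label{app:telescope}

This identity is taken from \citet{ghanem2026}. Let $\epsilon_k=r_k+\gamma V_{Q^*}(s_{k+1})-Q^*(s_k,a_k)$. Grouping the value terms by time gives
\[
\sum_{k=0}^{n-1}\gamma^k\epsilon_k
=G_{0:n}+\gamma^nV_{Q^*}(s_n)-Q^*(s,a)+\Gamma_n
=W_n+\Gamma_n.
\]
By \eqref{eq:bellman}, each $\epsilon_k$ has mean zero, and it vanishes almost surely under deterministic dynamics. Thus
\begin{equation}
\label{eq:drift}
\E[W_n]=-\mu_n\ \text{ always},
\qquad
W_n=-\Gamma_n\ \text{ a.s.\ under Assumption~\ref{ass:det}}.
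\end{equation}

\section{Proof of Theorems~\ref{thm:bias} and~\ref{thm:stoch}}
\label{app:bias}

\textbf{From bias to fixed-point error.} Since $\Qfix-Q^*=(\Top\Qfix-\Top Q^*)+B_\tau$, inequality \eqref{eq:onesided} gives $\sup(\Qfix-Q^*)\le\gamma^n\sup(\Qfix-Q^*)+\sup B_\tau$. The same argument applies to $Q^*-\Qfix$, with $-B_\tau$ in place of $B_\tau$. Hence
\begin{equation}
\label{eq:residual}
\frac{\inf B_\tau}{1-\gamma^n}\le\Qfix-Q^*\le\frac{\sup B_\tau}{1-\gamma^n}.
\end{equation}

\textbf{Theorem~\ref{thm:bias}.}
(a)~By \eqref{eq:drift}, $B_{1/2}=\E[W_n]=-\mu_n$. Increasing $n$ adds nonnegative terms to $\Gamma_n$.

(b)~The loss can be written as
\begin{equation}
\label{eq:loss}
\ell_\tau(u)=\tfrac12\big(u^2+(2\tau-1)\,u|u|\big).
\end{equation}
Since $u|u|$ is increasing, the increment $D(u)$ is also nondecreasing in $\tau$. So \eqref{eq:exchange} remains valid with level $\tau_1$ in its first line and level $\tau_2$ in its second. Taking $Q_i=Q^n_{\tau_i}$, it gives
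\[
\sup(Q^n_{\tau_1}-Q^n_{\tau_2})\le\gamma^n\sup(Q^n_{\tau_1}-Q^n_{\tau_2}),
\]
so this supremum is at most zero.

(c)~By \eqref{eq:drift}, $B_1=\esssup(-\Gamma_n)=-\essinf\Gamma_n=0$ at in-support pairs.

(d)~Since $W_n=-\Gamma_n\le0$, \eqref{eq:range} gives $B_\tau\le0$. Now apply \eqref{eq:residual}. \hfill$\square$

\medskip
\textbf{Corollary~\ref{cor:implicit}.} We follow the original argument. Write $Q=Q^n_1$. The fixed-point equation says that $Q=\esssup\Zn{Q}$ at every pair. By the Markov property, almost surely
\[
Q(s_{in},a_{in})\ge G_{in:(i+1)n}+\gamma^nV_Q(s_{(i+1)n})
\qquad(0\le i<j).
\]
Multiply by $\gamma^{in}$, sum over $i$, and use $V_Q(s_{in})\ge Q(s_{in},a_{in})$ for $1\le i<j$. \hfill$\square$

\medskip
\textbf{Theorem~\ref{thm:stoch}.}
(a)~Put $\lambda=2\tau-1\in[0,1)$ and $b=B_\tau-\E[W_n]=B_\tau+\mu_n$. By \eqref{eq:loss}, $\ell_\tau'(u)=u+\lambda|u|$. Since $W_n$ is bounded, we may differentiate $\E[\ell_\tau(W_n-m)]$ under the expectation. The derivative vanishes at the minimizer $m=B_\tau$, which gives the equality in
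\[
0\le b=\lambda\,\E|W_n-B_\tau|\le\lambda\sqrt{\sigma_n^2+b^2}.
\]
The last step is Cauchy--Schwarz. Squaring and rearranging yields $b\le\lambda\sigma_n/\sqrt{1-\lambda^2}=c_\tau\sigma_n$.

(b)~The condition on $\tau$ says $\lambda^2(\mu_n^2+\sigma_n^2)\le\mu_n^2$, that is, $c_\tau\sigma_n\le\mu_n$. Both claims follow from (a).

(c)~By \eqref{eq:Z}, $|\Zn{Q^*}|\le Q_{\max}$, so $\sigma_n^2=\operatorname{Var}(\Zn{Q^*})\le Q_{\max}^2$. Part~(a) then gives $-\sup\mu_n\le B_\tau\le c_\tau Q_{\max}$. Insert this into \eqref{eq:residual}. \hfill$\square$

\medskip
\textbf{Sharpness of $c_\tau$.} Take $\gamma>0$ and a single action, so that $\mu_n=0$. Let the initial state have reward zero. With probability $1-\tau$ it leads to an absorbing state of reward one, and otherwise to an absorbing state of reward zero. For every $n$, the target $\Zn{Q^*}$ equals $h=\gamma/(1-\gamma)$ in the first case and zero in the second. Its expectile is $h/2$, because $(1-\tau)\ell_\tau'(h/2)+\tau\ell_\tau'(-h/2)=0$. Thus $B_\tau=(\tau-\frac12)h$ and $\sigma_n=h\sqrt{\tau(1-\tau)}$, so $B_\tau=c_\tau\sigma_n$.

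\section{Scope of the analysis}
\label{app:scope}

For countable $\mathcal S$ and $\mathcal A$, the operator acts on all bounded functions and there is no measurability to check. On general spaces a supremum over actions need not be Borel, an issue common to any proof of the theorem.

Suppose the spaces, the reward, and the kernels $P$ and $\pi_\beta$ are Borel. We then work with bounded upper semianalytic functions, those for which every set $\{Q>m\}$ is analytic. They are universally measurable and include the bounded Borel functions. The class is closed under sums, nonnegative multiples, uniform limits, Borel substitutions, suprema over a coordinate, and integration against Borel kernels \citep[Lemma~7.30 and Propositions~7.47--7.48, with signs reversed]{bertsekas1978}. In particular, it is complete in the sup metric.

It remains to see that $\Top$ preserves this class. The smallest minimizer of a convex function $F$ exceeds $m$ exactly when $F(m+d)<F(m)$ for some rational $d>0$. Hence
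\[
\{\Top Q>m\}=\bigcup_{d\in\mathbb Q,\ d>0}
\Big\{(s,a):\E\big[\ell_\tau(\Zn{Q}-m)-\ell_\tau(\Zn{Q}-m-d)\big]>0\Big\}.
\]
Each integrand is a continuous nondecreasing function of $\Zn{Q}$, so it is upper semianalytic. The right side is therefore a countable union of analytic sets, and is analytic. The class also contains $Q^*$, which is the fixed point of $\mathcal T^1_{1/2}$, so all the proofs above apply to it.

\end{document}
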